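# The Reporting Radius of Support-Constrained Local Randomizers on Graph Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support-constrained local randomizer must report a symbol within distance $t$ of its input. On the line, $(\varepsilon,\delta)$ local differential privacy on range $H$ needs radius about $(H/\varepsilon)\log(1/\delta)$. We ask how much more is needed when the alphabet is a graph of arbitrary size, and we allow every channel. For every proper minor-closed family and every $\varepsilon$, the optimal radius is asymptotically $0$, $1$, or $2$ times the line radius. Planar alphabets need twice the line radius, as do trees. More generally, a subgraph-closed family has factor at most $2$ at every privacy level if and only if it has subexponential expansion. In the high-privacy limit the factor is $0$, $1$, $2$, or at least $3$. For families of at most exponential expansion, including all bounded-degree families, the only limits are $0$, $1$, $2$, and $\infty$.

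## I. Introduction

A local randomizer that only reports nearby symbols gives a deterministic accuracy guarantee. It pays for this through outputs that are possible under one input and impossible under a neighboring one. Zamani, Sadeghi, and Skoglund [1] call this cost support leakage. They compute it for sparse randomized response on the line and the cycle. On the line it tends to zero as the radius grows, so every target $\delta$ is feasible.

The motivation in [1] also includes metric and semantic alphabets, such as road networks and taxonomies. There, enlarging the radius need not help. On trees of large degree, every kernel that depends only on distance has defect close to one at every radius (Remark 1). This paper asks which alphabets admit a radius comparable to that of the line, independently of their size, and what the exact ratio is.

### A. Positioning and Novelty

We fix the alphabet family and optimize over all channels. The main result identifies the leading constant of the optimal radius and shows that its high-privacy limit has gaps. An order-of-magnitude analysis cannot see this, so two constant factors must be controlled exactly. The reporting centers may stretch distances by only $2+o(1)$. The choice among centers must also avoid the usual factor-two loss of the exponential mechanism. To our knowledge, the resulting constant was not previously known for planar alphabets.

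### B. Related Work and Connections to Sparse Covers

The logarithmic radius on the line comes from truncated Laplace noise [3], [4]. Graph-ball supports and a necessary overlap condition appear in [2]. For metric privacy, [5] relates accuracy to packing numbers up to constant factors. Our channel modifies the exponential mechanism [6].

Our geometric tool is the sparse neighborhood cover [7]. Choosing the extreme vertex of each $r$-ball in a linear order gives covers of radius $2r$, with multiplicity bounded by a weak coloring number [8]. We borrow this device. Weak coloring numbers are polynomial on proper minor-closed families [9], so those families already have the covers we need; see also [10]. They can be exponential on families of polynomial expansion [11].

The closest result is [12], which obtains covers of linear radius and polynomial multiplicity on every family of polynomial expansion. We claim no novelty for that statement. Here we need radius $(2+\theta)r$ for every $\theta>0$, under subexponential expansion, and we prove this directly. One step adapts the closure lemma of Drange et al. [13].

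At $\varepsilon=0$, feasibility for all $H$ and $\delta$ is a form of Yu's property A [14]. Large girth is a known obstruction to that property [15], and covers of subexponential multiplicity are known to imply it [16]. Both ideas have quantitative counterparts below.

### C. Contributions

(i) We classify subgraph-closed families by their optimal radius (Theorem 1). For proper minor-closed families we obtain the exact constant at every $\varepsilon$ (Corollary 1).

(ii) We give a two-slope channel that converts a sparse cover into a randomizer with no overlap excess and no first-order loss of privacy budget (Proposition 1).

(iii) We construct covers of radius $(2+\theta)r$ whose multiplicity is polynomial in $r$ and the shallow-minor density (Theorem 2).

(iv) We prove converses for arbitrary channels by extracting two kinds of hard subgraphs (Propositions 2–4).

## II. Privacy Model and Support Constraints

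An alphabet is a finite simple graph $G=(V,E)$ with shortest-path distance $d$ and closed balls $B(x,r)$. A channel $M$ from $V$ to $V$ has *radius* $t$ if $M(\cdot\mid x)$ is supported on $B(x,t)$ for every $x$. Fix $\varepsilon>0$ and an integer $H\ge1$, and put $\gamma=e^\varepsilon$. As in [1], the channel is $(\varepsilon,\delta)$-LDP on range $H$ if its defect satisfies
$$
\sum_y\big[M(y\mid x)-\gamma M(y\mid x')\big]_+\le\delta\qquad\text{whenever }d(x,x')\le H .
$$
The terms with $M(y\mid x')=0$ form the *support leakage*. The remaining terms form the *overlap excess*.

For a family $\mathcal G$, let $t^*(\mathcal G;\varepsilon,\delta,H)$ be the least radius at which every $G\in\mathcal G$ has such a channel, or $\infty$ if there is none. The *radius factor* is
$$
\kappa_\varepsilon(\mathcal G)=\limsup_{\delta\downarrow0}\frac{t^*(\mathcal G;\varepsilon,\delta,H)}{(H/\varepsilon)\log(1/\delta)} .
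$$

Two graph parameters will determine this factor.

The *density* of a graph is $|E|/|V|$. A depth-$r$ minor is a simple graph obtained by contracting disjoint connected subgraphs of radius at most $r$ and deleting vertices and edges. Let $\nabla_r(G)$ be the largest density of a depth-$r$ minor of $G$. Let $\mu_r(G)$ be the largest number of points at pairwise distance greater than $r$ in a ball of radius $2r$. For a family, take suprema over its members.

A family has *subexponential expansion* if $\nabla_r(\mathcal G)\le e^{o(r)}$. It has *subexponential doubling* if $\mu_r(\mathcal G)\le e^{o(r)}$. For example, every subgraph-closed family with balanced separators of size $O(|V|^{1-c})$, $c>0$, has polynomial expansion [17].

The following remark shows why the line mechanisms cannot simply be reused.

**Remark 1.** Let $xx'$ be an edge of a tree that is $D$-regular to distance $t+1$ around it. Suppose that $M$ has radius $t$ and that $M(y\mid x)$ is proportional to a function of $d(x,y)$. The side of the edge containing $x$ has probability at least $1-1/D$ under $x$ and at most $1/D$ under $x'$. The defect is therefore at least $1-(1+\gamma)/D$, whatever $t$ is. This applies to sparse randomized response and to truncated Laplace, Gaussian, and staircase kernels.

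## III. Classification of the Optimal Radius

Doubling separates factor one from factor two. Expansion separates factor two from all larger factors. The next theorem makes both statements precise.

**Theorem 1.** *Fix $H\ge1$, and let $\mathcal G$ be closed under taking subgraphs.*

*(a) If $\mathcal G$ omits some path, then $\kappa_\varepsilon(\mathcal G)=0$ for every $\varepsilon$.*

*(b) If $\mathcal G$ contains all paths and has subexponential doubling, then $\kappa_\varepsilon(\mathcal G)=1$ for every $\varepsilon$.*

*(c) If $\mathcal G$ has subexponential expansion but not subexponential doubling, then $\kappa_\varepsilon(\mathcal G)\le2$ for every $\varepsilon$, and $\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(\mathcal G)=2$.*

*(d) If $\mathcal G$ does not have subexponential expansion, then $\liminf_{\varepsilon\downarrow0}\kappa_\varepsilon(\mathcal G)\ge3$. If in addition $\nabla_r(\mathcal G)\le e^{O(r)}$, then $\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(\mathcal G)=\infty$.*

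*In particular, $\kappa_\varepsilon(\mathcal G)\le2$ for every $\varepsilon$ if and only if $\mathcal G$ has subexponential expansion.*

*Proof.* See Appendix A-F.

For minor-closed families, no limit in $\varepsilon$ is needed, and the upper limit in $\delta$ is a true limit.

**Corollary 1.** *Let $\mathcal G$ be minor-closed and omit some graph. For every $\varepsilon$ and $H$, as $\delta\downarrow0$,*
$$
t^*(\mathcal G;\varepsilon,\delta,H)=(\kappa+o(1))\,\frac H\varepsilon\log\frac1\delta ,
$$
*where $\kappa=0$ if $\mathcal G$ omits a path, $\kappa=2$ if $\mathcal G$ contains all subdivided stars, and $\kappa=1$ otherwise.*

*Proof.* See Appendix A-F.

Thus forests, planar graphs, and graphs of any fixed genus all have factor two.

## IV. Anchored Randomizers

The optimal channels report one of a few nearby centers. Call $c:V\to V$ an *$(r,t,m)$-anchor map* if, for every $x$,
$$
B(x,r)\subseteq B(c(x),t)\qquad\text{and}\qquad |c(B(x,r))|\le m .
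$$
The $r$-neighborhoods of its fibers form a cover of radius $t$ and multiplicity $m$.

### A. A Two-Slope Channel

An exponential mechanism spends privacy budget on both its weights and its normalizer. We make the weights nearly flat on the outputs that dominate the normalizer. Almost the whole budget is then available for the tail.

Let $0<\eta\le\min\{1,\varepsilon/3\}$, and set
$$
\sigma=\varepsilon-2\eta,\qquad u_0=1+\eta^{-1}\log(m/\eta),\qquad
\phi(u)=\exp\{-\eta\min(u,u_0)-\sigma[u-u_0]_+\}.
$$
For $y\in c(V)$, put $u_y(x)=d(x,c^{-1}(y))/H$. With $Z(x)$ denoting the row normalizer, define
$$
M(y\mid x)=\frac{\phi(u_y(x))\,\mathbf 1\{u_y(x)\le r/H\}}{Z(x)} .\tag{1}
$$

**Proposition 1.** *If $c$ is an $(r,t,m)$-anchor map and $r/H\ge u_0+1$, then (1) has radius $t$. On range $H$, its overlap excess is zero and its support leakage is at most*
$$
m\exp\{-\sigma(r/H-1-u_0)\}.\tag{2}
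$$
*Consequently, if the graphs in $\mathcal G$ have $(r,\,ar+o(r),\,e^{o(r)})$-anchor maps, uniformly as $r\to\infty$, then $\kappa_\varepsilon(\mathcal G)\le a$ for every $\varepsilon$.*

*Proof.* See Appendix A-A.

### B. Anchors with Stretch Close to Two

It remains to place the anchors. The next result allows a slack $\ell$ in the radius and charges for it only in the exponent of a polynomial.

**Theorem 2.** *Let $1\le\ell\le r$ be integers. For any graph $G$, put*
$$
\xi=\lceil2\nabla_{4r}(G)\rceil+1,\qquad N=64\,\xi^9(4r)^6 .
$$
*Then $G$ has an $\big(r,\ 2r+2\ell,\ N^{7\lceil r/\ell\rceil}\big)$-anchor map.*

*Proof.* See Appendix A-B.

## V. Lower Bounds for Arbitrary Channels

Define the *overlap* of two inputs by $\omega(x,x')=\sum_y\min\{M(y\mid x),M(y\mid x')\}$. Group privacy limits how fast it can decay with distance. A converse therefore follows from any graph on which the radius constraint forces two fairly close inputs to have very small overlap.

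**Proposition 2.** *If $M$ is $(\varepsilon,\delta)$-LDP on range $H$ and $d(x,x')\le2qH$ for an integer $q$, then*
$$
\gamma^{-q}\le\omega(x,x')+\frac{2\delta}{\gamma-1}.\tag{3}
$$
*Suppose further that $a,\beta>0$ have the following property. For arbitrarily large $n$, there is a $G\in\mathcal G$ on which every channel of radius at most $an$ has two inputs at distance at most $n$ with overlap at most $e^{-\beta n}$. Then $\kappa_\varepsilon(\mathcal G)\ge2a$ for all $\varepsilon<2\beta H$.*

*Proof.* See Appendix A-C.

The first hard graph resembles a subdivided star. Start with a rooted tree whose leaves lie at one common depth, at most $\theta n$. Hang a path of length $n$ from each leaf. We call the result an *$(n,\theta)$-broom*, and the hanging paths its *legs*. Exponential doubling forces brooms with many legs.

**Proposition 3.** *Let $\mathcal G$ be subgraph-closed and not have subexponential doubling. For every $\theta\in(0,1)$ there is a $\beta>0$ such that, for arbitrarily large $n$, $\mathcal G$ contains an $(n,\theta)$-broom with at least $e^{\beta n}$ legs.*

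*Proof.* See Appendix A-D.

The second hard graph resembles a subdivision of a dense graph $F$. An *$(L,\theta)$-frame over $F$* consists of the following parts.

- Each $v\in V(F)$ has a connected *hub* with a marked vertex $o_v$. The hubs are disjoint.
- Each $uv\in E(F)$ has a *link*, which is a path of length at least $L$ between the two hubs. Link interiors are disjoint from one another and from the hubs.

For each edge $uv$, we require $o_u$ and $o_v$ to be at distance at most $(1+\theta)L$ within the union of their hubs and link. Such frames appear as soon as subexponential expansion fails.

**Proposition 4.** *Let $\mathcal G$ be subgraph-closed and not have subexponential expansion. For every $\theta\in(0,1)$ there is a $\beta>0$ such that, for arbitrarily large $L$, $\mathcal G$ contains an $(L,\theta)$-frame over a bipartite graph $F$ of density at least $e^{\beta L}$.*

*If also $\nabla_r(\mathcal G)\le e^{O(r)}$, then for every $k$ one may require $F$ to have no cycle of length at most $2k$, with $\beta$ depending on $k$.*

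*Proof.* See Appendix A-E.

## VI. Discussion: Scope of the Classification

The estimator in [1] needs an invertible channel. This requirement does not change the radius factor. The matrix $(1-\alpha)M+\alpha I$ is invertible for all but finitely many $\alpha\in(0,1)$. It has the same radius, and its defect is larger by at most $\alpha$. We do not bound its estimation risk.

The limit in Theorem 1(c) is necessary. On a bounded-degree family, the identity is an $(r,r,e^{O(r)})$-anchor map. The proof of (2) also works for $1<\eta\le\min\{m,\varepsilon/3\}$, and $\eta=\sqrt\varepsilon$ gives $\limsup_{\varepsilon\to\infty}\kappa_\varepsilon\le1$. Forests of maximum degree three therefore have factor near $1$ for large $\varepsilon$ and near $2$ for small $\varepsilon$.

Two questions remain. We have not determined the factor at each fixed $\varepsilon$ in case (c), except for minor-closed families. For families whose expansion exceeds every exponential, we prove only the lower bound $3$ and do not know whether the limit is always infinite.

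## VII. Conclusion

Subexponential expansion is the exact condition under which a subgraph-closed alphabet family needs at most twice the line radius at every privacy level. Within that regime, the high-privacy factor is $0$, $1$, or $2$, according to the paths and brooms that the family contains. Anchored two-slope channels attain the factors $1$ and $2$, including on alphabets where all distance-based kernels fail.

## Appendix A. Proofs of the Main Results

### A. Proof of Proposition 1

The support of row $x$ is $c(B(x,r))$, so it has at most $m$ elements. If $y=c(z)$ with $d(x,z)\le r$, then $x\in B(z,r)\subseteq B(y,t)$. Hence the radius is $t$. The output $c(x)$ has weight one, so $Z(x)\ge1$.

Let $d(x,x')\le H$. Then $u_y(x)\le u_y(x')+1$, and symmetrically.

If $u_y(x')\le u_0-1$, then $y$ is in both supports, and its weight at $x'$ is at most $e^\eta$ times its weight at $x$. Every other output in the support of $x'$ has weight at most $e^{-\eta(u_0-1)}=\eta/m$. Therefore
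$$
Z(x')\le e^\eta Z(x)+\eta\le e^{2\eta}Z(x).
$$
Since $\eta\le\sigma$, the function $\log\phi$ is $\sigma$-Lipschitz. On the common support we obtain
$$
M(y\mid x)\le e^{\sigma+2\eta}M(y\mid x')=\gamma M(y\mid x').
$$
The overlap excess is thus zero.

An output that is possible under $x$ but not under $x'$ has $u_y(x)>r/H-1$. There are at most $m$ such outputs, which gives (2).

For the last assertion, fix $\eta$. Then $u_0=o(r)$, and (2) is at most $\exp\{-\sigma r/H+o(r)\}$. Hence $\kappa_\varepsilon\le a\varepsilon/\sigma$. Let $\eta\downarrow0$. ∎

### B. Proof of Theorem 2

Put $R=4r$. For $T\subseteq V$, let $\operatorname{pr}(v,T)$ be the set of $y\in T\setminus\{v\}$ joined to $v$ by a path of length at most $R$ with no internal vertex in $T$. We call such a path a *witness*.

**Step 1: a hierarchy.** We construct sets $V=T_0\supseteq T_1\supseteq\cdots$, eventually empty, such that for all $j\ge0$,
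$$
|\operatorname{pr}(v,T_j)|\le N\quad\text{if }v\notin T_{j+1},\tag{4}
$$
$$
|B(v,\ell)\cap T_j|\le N\quad\text{if }d(v,T_{j+1})>2\ell.\tag{5}
$$

Put $b=\xi R$, $k=\xi b$, and $W=32b^2$, so that $N=2bk^3W$. Start with $T_j=\emptyset$ for $j\ge1$. Each of these sets will carry its own partition into connected *blocks* of size at most $b$. Some blocks are singletons designated as *seeds*. Whenever a vertex enters $T_j$, it also enters, as a seed, every lower-indexed set that does not yet contain it.

Apply the following operations for as long as possible.

1. Suppose $v\notin T_j$ and $|\operatorname{pr}(v,T_j)|>k$. Choose $\xi$ witnesses from $v$ that end in distinct blocks. Add their union, without their final vertices, to $T_j$ as one non-seed block.
2. Suppose $|B(v,\ell)\cap T_j|>W$ and $d(v,T_{j+1})>2\ell$. Add $v$ to $T_{j+1}$ as a seed.
3. Suppose operation 1 is unavailable at every level, $v\in T_j\setminus T_{j+1}$, and $|\operatorname{pr}(v,T_j)|>N$. Add $v$ to $T_{j+1}$ as a seed.

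If the process stops, (4) and (5) hold. We prove that it stops using three counts, each valid after any number of operations.

*Operation 1.* Suppose $T_j$ has $s$ seeds and $\nu$ other blocks. Each non-seed block has radius at most $R$ and is adjacent to $\xi$ older blocks. Contracting the blocks gives
$$
\xi\nu\le\nabla_R(G)(s+\nu)\le\xi(s+\nu)/2 .
$$
Thus $\nu\le s$, and $|T_j|\le2bs$.

*Operation 2.* The vertices that it adds to $T_{j+1}$ have disjoint $\ell$-balls. Their number is therefore at most $|T_j|/W$.

*Operation 3.* Consider the moment just before its latest use at level $j$. Let $\Gamma$ be the graph on $T_j$ in which $v$ is adjacent to the members of $\operatorname{pr}(v,T_j)$. Choose a maximal family of internally disjoint witnesses for distinct edges of $\Gamma$. This family gives a depth-$R$ minor, so it has at most $\xi|T_j|$ paths and at most $\xi(R-1)|T_j|$ internal vertices.

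Every other edge of $\Gamma$ has a witness through one of those internal vertices $w$. Both ends of the edge then lie in $\operatorname{pr}(w,T_j)$, which has at most $k$ elements. Hence $|E(\Gamma)|\le bk^2|T_j|$.

When operation 3 selected a vertex $v$, that vertex had witnesses to more than $N$ distinct targets. No vertex other than $v$ lay on more than $k$ of them, because operation 1 was unavailable. Truncate these paths at their first vertex after $v$ in the present $T_j$. This shows that $\deg_\Gamma v\ge N/k$. Operation 3 has thus been used at level $j$ at most $2bk^3|T_j|/N=|T_j|/W$ times.

Every seed of $T_j$ either came from operation 2 or 3 at level $j-1$, or belongs to $T_{j+1}$. The three counts give
$$
|T_j|\le2b\big(|T_{j+1}|+2|T_{j-1}|/W\big),\qquad j\ge1 .
$$
If $|T_{j+1}|\le|T_j|/(4b)$, this implies
$$
|T_j|\le8b|T_{j-1}|/W=|T_{j-1}|/(4b).
$$
Downward induction from an empty level yields $|T_j|\le(4b)^{-j}|V|$ at all times. Each operation increases $\sum_j|T_j|$, so the process stops.

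**Step 2: the anchor map.** The *level* of $v$ is the largest $j$ with $v\in T_j$. Fix a linear order on $V$ in which vertices of higher level are larger. Let $\operatorname{top}(v,s)$ be the largest vertex of $B(v,s)$, and let $h_s(v)$ be its level.

Put $\rho=r+2\ell$. Call $x$ *flat* if $h_r(x)=h_\rho(x)$, and define
$$
c(x)=\begin{cases}\operatorname{top}(x,r),&x\text{ flat},\\ \operatorname{top}(x,\rho),&\text{otherwise.}\end{cases}
$$
Then $B(x,r)\subseteq B(c(x),2r+2\ell)$. Fix $z$ and put $p=\lceil r/\ell\rceil$. It remains to count the values $c(x)$ for $x\in B(z,r)$.

**Step 3: few levels are relevant.** Define
$$
Y_0=\{z\},\qquad Y_{i+1}=\bigcup_{y\in Y_i}\operatorname{pr}\big(y,T_{h_{2\ell}(y)+1}\big),\qquad
\Lambda=\{h_{2\ell}(y):y\in Y_0\cup\dots\cup Y_{p-1}\}.
$$
By (4), $|\Lambda|\le N^p$. We claim that
$$
\Lambda\cap[h_r(x),h_\rho(x)]\neq\emptyset\qquad\text{for every }x\in B(z,r).\tag{6}
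$$

Choose a path $Q_x$ inside $B(x,r)$, of length at most $2r$, from $z$ to $\operatorname{top}(x,r)$. Every $y\in Q_x$ has $B(y,2\ell)\subseteq B(x,\rho)$, and hence $h_{2\ell}(y)\le h_\rho(x)$.

Start at $y_0=z$. If $h_{2\ell}(y_i)\ge h_r(x)$, stop. Otherwise let $y_{i+1}$ be the next vertex of $Q_x$ whose level exceeds $h_{2\ell}(y_i)$. It exists because the end of $Q_x$ has level $h_r(x)$. It belongs to $Y_{i+1}$ and is more than $2\ell$ steps further along $Q_x$. We therefore stop at some $i\le p-1$, which proves (6).

**Step 4: inputs that are not flat.** By (6), some $\tau\in\Lambda\cup(\Lambda+1)$ satisfies $h_r(x)<\tau\le h_\rho(x)$. Let $y$ be the first vertex of $T_\tau$ on a shortest path from $x$ to $c(x)$.

The ball $B(x,r)$ avoids $T_\tau$, and $r+\rho\le R$. Going from $z$ through $x$ to $y$ shows that $y\in\operatorname{pr}(z,T_\tau)$.

The ball $B(y,\rho-d(x,y))$ contains $c(x)$ and lies inside $B(x,\rho)$. Hence
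$$
c(x)=\operatorname{top}\big(y,\rho-d(x,y)\big).
$$
There are at most $2N^p$ choices of $\tau$, then $N$ choices of $y$, and then $2\ell$ choices of $d(x,y)\in(r,\rho]$. These inputs contribute at most $N^{p+2}$ anchors.

**Step 5: flat inputs.** By (6), the level $j=h_r(x)$ lies in $\Lambda$. Every vertex of $Q_x$ is at distance greater than $2\ell$ from $T_{j+1}$, so both (4) and (5) apply along $Q_x$.

Given $j$, there are at most $N$ possibilities for the first vertex of $Q_x$ in $T_j$. Starting there, alternate the following moves until the end of $Q_x$ is reached.

- Move to the last vertex of $T_j$ among the current vertex and the next $\ell$ vertices of $Q_x$. By (5), there are at most $N$ possibilities.
- Move to the next vertex of $T_j$ on $Q_x$. By (4), there are at most $N$ possibilities.

Each complete pair of moves advances more than $\ell$ steps. Including the initial choice, at most $4p$ choices therefore determine the endpoint $c(x)$. Flat inputs contribute at most $N^p\cdot N^{4p+1}$ anchors.

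The total is at most $N^{p+2}+N^{5p+1}\le N^{7p}$. ∎

### C. Proof of Proposition 2

Choose $w$ within distance $qH$ of both inputs. Let $A=\{y:M(y\mid x)\le M(y\mid x')\}$. Applying the privacy inequality $q$ times gives
$$
M(A\mid w)\le\gamma^q\Big(M(A\mid x)+\frac{\delta}{\gamma-1}\Big),\qquad
M(A^c\mid w)\le\gamma^q\Big(M(A^c\mid x')+\frac{\delta}{\gamma-1}\Big).
$$
Adding these proves (3).

For the second assertion, take $q=\lceil n/(2H)\rceil$. If $\varepsilon<2\beta H$, then $e^{-\beta n}\le\gamma^{-q}/2$ for large $n$. By (3), every channel of radius at most $an$ on $G$ has defect at least $(\gamma-1)\gamma^{-q}/4$.

Thus $t^*>an$ at $\delta_n=(\gamma-1)\gamma^{-q}/8$. Since $\log(1/\delta_n)=\varepsilon n/(2H)+O(1)$, we obtain $\kappa_\varepsilon\ge2a$. ∎

### D. Proof of Proposition 3

There is a $\beta_0>0$ such that, for arbitrarily large $\ell$, some $G\in\mathcal G$ has at least $e^{\beta_0\ell}$ points in a ball $B(z,2\ell)$ at pairwise distance greater than $\ell$. In a breadth-first tree rooted at $z$, at least $K=e^{\beta_0\ell}/(2\ell+1)$ of them have a common depth $h$. Keep only these points and their ancestors.

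Put $n=\lfloor\ell/2\rfloor$. The separation implies that $h>n$ and that the ancestors at depth $h-n$ are distinct. The number of vertices per level thus grows from $1$ at depth $0$ to at least $K$ at depth $h-n$.

For large $\ell$, divide $[0,h-n]$ into at most $J=\lceil6/\theta\rceil$ intervals with integer endpoints and length at most $\theta n$. Across one interval, the count grows by a factor of at least $K^{1/J}$. Some vertex at the top of that interval has at least $K^{1/J}$ descendants at its bottom. Each of them continues downward for $n$ more steps. This gives the required broom. ∎

### E. Proof of Proposition 4

We use two standard facts. A graph of density $D$ has a bipartite subgraph of density at least $D/2$. It also has a subgraph of minimum degree at least $D$.

A frame over $F$ contains a frame over each subgraph of $F$. If $F$ contains the 1-subdivision of $F'$, then an $(L,\theta)$-frame over $F$ contains a $(2L,\theta)$-frame over $F'$. To see this, join consecutive links by a shortest path through the intermediate hub.

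We also need the following observation.

$(\ast)$ *Let $A,B$ be disjoint nonempty vertex sets, and suppose that each vertex of $A$ has at least $n$ neighbors in $B$. Then the graph contains the 1-subdivision of $K_n$ or of a graph of density $|A|/|B|$.*

Indeed, assign to each vertex of $A$ in turn an unused pair of its neighbors in $B$. If this always succeeds, the second conclusion holds. If it fails at a vertex, all pairs of that vertex's neighbors have been used, which gives the first conclusion.

**Case 1: $\nabla_r(\mathcal G)=\infty$ for some $r$.** We use a theorem of Dvořák [18, Ch. 4]. It bounds $\nabla_r(G)$ by a function of $r$ and of the largest density of a graph that has a subdivision in $G$ with all paths of length at most $2r+1$. By pigeonholing path lengths, we find an $L_0$ for which $\mathcal G$ contains $(L_0,0)$-frames over graphs of unbounded density.

Take a bipartite graph of large minimum degree $D$, with sides $|A|\ge|B|$. Retain each vertex of $B$ independently with probability $D^{-1/2}$. By the Markov and Chebyshev inequalities, some outcome retains at most $3|B|/\sqrt D$ vertices and leaves half of $A$ with at least $\sqrt D/2$ retained neighbors each. Then $(\ast)$ yields the 1-subdivision of a graph of density $\Omega(\sqrt D)$.

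Repeating this argument gives, for every $i$, $(2^iL_0,0)$-frames over bipartite graphs of unbounded density. This proves the first assertion in Case 1.

**Case 2: every $\nabla_r(\mathcal G)$ is finite.**

*Choice of scale.* Put $f(r)=\log\nabla_r(\mathcal G)$. There is a $\beta_0>0$ with $f(r_0)\ge\beta_0r_0$ for arbitrarily large $r_0$. Choose $r\in\{1,\dots,r_0\}$ maximizing $f(r)/\sqrt r$. Then $f(r)\ge\beta_0\sqrt{rr_0}$, so $r\to\infty$ with $r_0$. With $D=\nabla_r(\mathcal G)$, we have
$$
D\ge e^{\beta_0r},\qquad \nabla_{\lfloor r/16\rfloor}(\mathcal G)\le D^{1/4}.\tag{7}
$$
All subsequent inequalities are for large $r$.

Take a depth-$r$ minor of density at least $D/2$. Represent its vertices by disjoint rooted trees of depth at most $r$, and each of its edges by one edge between two trees. Pass to a bipartite subgraph, and pigeonhole the depths of the ends of these edges.

We obtain a bipartite minor of minimum degree at least $D/(4(r+1)^2)\ge D^{3/4}$. In it, every connecting edge runs from depth $a$ in a left tree to depth $b$ in a right tree, for fixed $a,b\le r$. Let $\mathcal P$ be the corresponding set of root-to-root paths.

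*Locating the branching.* For $P\in\mathcal P$ and $i\le a$, let $m_i(P)$ count the paths of $\mathcal P$ through the depth-$i$ left vertex of $P$. Put $m_i(P)=1$ for $i>a$. Define $m'_j(P)$ in the same way on the right. Both sequences are nonincreasing and start at $D^{3/4}$ or more. Set
$$
s=\lceil\theta r/100\rceil,\qquad J=2\lceil100/\theta\rceil+3,\qquad K=D^{1/(4J)} .
$$

Divide $(D^{1/2},D^{3/4}]$ into $J$ windows of the form $(\Theta,K\Theta]$. As $i$ and $j$ range over multiples of $s$, fewer than $J$ of the numbers $m_i(P),m'_j(P)$ exceed one. Some window contains none of them. For this window there are multiples $i\le a$ and $j\le b$ of $s$ such that
$$
m_i(P),\ m'_j(P)>K\Theta,\qquad m_{i+s}(P),\ m'_{j+s}(P)\le\Theta.\tag{8}
$$

One triple $(\Theta,i,j)$ works for a subfamily $\mathcal P'$ of size at least $|\mathcal P|/J^3$. Call the depth-$i$ left vertices and depth-$j$ right vertices of these paths *terminals*. By (8), there are at most $2|\mathcal P|/(K\Theta)$ terminals. Distinct paths have distinct pairs of terminals.

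The portions of the paths in $\mathcal P'$ between their terminals give a minor of depth $\max\{a-i,b-j\}$. Its density is at least $K\Theta/(2J^3)>D^{1/4}$. By (7),
$$
\max\{a-i,b-j\}>r/16 .\tag{9}
$$

*Making the links disjoint.* By (8), we can greedily keep at least $|\mathcal P'|/(2\Theta)$ paths so that no two share a depth-$(i+s)$ left vertex or a depth-$(j+s)$ right vertex.

The hub of a terminal consists of that terminal, which is marked, and its descendants at most $s$ levels below it on kept paths. The remaining middle portions of the paths are internally disjoint and serve as links. Their common length is
$$
L=1+[a-i-s]_++[b-j-s]_+ .
$$
By (9), $r/16-s\le L\le2r+1$, and hence $2s\le\theta L$. We have an $(L,\theta)$-frame over a bipartite graph $F$ of density at least $K/(4J^3)$. By (7), this is at least $e^{\beta L}$ for a fixed $\beta>0$.

**Removing short cycles.** Now assume $\nabla_r(\mathcal G)\le e^{O(r)}$, so Case 2 applies. Depth-one minors of $F$ are depth-$O(L)$ minors of its frame. Hence $U:=\nabla_1(F)\le e^{O(L)}$. Replace $F$ by a densest subgraph. Write $n$ for its order and, from now on, $D$ for its density. Then $e^{\beta L}\le D\le U$.

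Let $B$ be the set of vertices of degree greater than $16DU$, so $|B|\le n/(8U)$. Let $A$ be the set of vertices outside $B$ with at least $D/4$ neighbors in $B$.

- If $|A|>U|B|$, then $(\ast)$ gives a 1-subdivided $K_{\lceil D/4\rceil}$. We obtain a $(2L,\theta)$-frame over a complete bipartite graph with $\lfloor D/8\rfloor$ vertices per side.
- Otherwise $|A\cup B|\le n/4$. At most $Dn/4$ edges lie inside $A\cup B$, and at most $Dn/4$ other edges meet $B$. Hence $F-B$ has density at least $D/2$.

In either case, after passing to a subgraph, we have a frame over a bipartite graph with all degrees in $[D/20,16U^2]$. Let $e$ be its number of edges.

There are $O(L)$ dyadic degree classes. Some classes $X,Y$ on opposite sides are therefore joined by $e'=\Omega(e/L^2)$ edges. Write their degree ranges as $[d_1,2d_1)$ and $[d_2,2d_2)$, where $D/40\le d_1\le d_2$. Then $|X|\le e/d_1$ and $|Y|\le e/d_2$.

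Retain all of $Y$. Retain each vertex of $X$ with probability $d_1/d_2$, and each edge between retained vertices with probability $p=d_1^{1/(2k)-1}$, independently. Given that an edge survives, the expected number of surviving $2i$-cycles through it, for $2\le i\le k$, is at most
$$
(4d_1d_2)^{i-1}(d_1/d_2)^{i-1}p^{2i-1}\le4^kd_1^{-1/(2k)}=o(1).
$$

Delete every edge that lies on such a cycle. The expected number of remaining edges is at least $e'pd_1/(2d_2)$. The expected number of vertices is at most $2e/d_2$. Some outcome therefore has density $\Omega(d_1^{1/(2k)}/L^2)$, which is exponential in $L$. ∎

### F. Proofs of Theorem 1 and Corollary 1

**Part (a).** The components of graphs in $\mathcal G$ have bounded diameter. Reporting a fixed vertex of the input's component gives bounded radius and zero defect.

**Part (b).** Fix $\theta\in(0,1)$ and put $\ell=\lceil\theta r\rceil$. Choose a maximal set of points at pairwise distance greater than $2\ell$, and let $c(x)$ be a nearest such point.

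A ball of radius $2u$ is covered by $\mu_u$ balls of radius $u$. With $n=\lceil\log_2(2+1/\theta)\rceil$, the ball $B(z,r+2\ell)$ is thus covered by
$$
\prod_{i=0}^{n-1}\mu_{2^i\ell}(\mathcal G)\le e^{o(r)}
$$
balls of radius $\ell$. Each contains at most one chosen point. Hence $c$ is an $(r,r+2\ell,e^{o(r)})$-anchor map. Proposition 1 gives $\kappa_\varepsilon\le1+2\theta$, and we let $\theta\downarrow0$.

Conversely, under a channel of radius $t$, the ends of a path of length $2t+1$ have zero overlap. By (3),
$$
\delta\ge\tfrac12(\gamma-1)\gamma^{-\lceil(t+1)/H\rceil}\qquad\text{for every }t.\tag{10}
$$
Thus $\kappa_\varepsilon\ge1$.

**Part (c).** Apply Theorem 2 with $\ell=\lceil\theta r\rceil$. Under subexponential expansion, $N^{7\lceil r/\ell\rceil}\le e^{o(r)}$ for fixed $\theta$. Proposition 1 gives $\kappa_\varepsilon\le2+2\theta$, so $\kappa_\varepsilon\le2$.

For the converse, take a broom from Proposition 3 and any channel of radius at most $n$ on it. The legs are disjoint, so some leg has probability at most $e^{-\beta n}$ under the root. The tip of that leg reports inside the leg with probability one. The root and this tip therefore have overlap at most $e^{-\beta n}$, and their distance is at most $(1+\theta)n$.

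Proposition 2 gives $\kappa_\varepsilon\ge2/(1+\theta)$ for all sufficiently small $\varepsilon$. Since $\theta$ is arbitrary, the limit is $2$.

**Part (d).** Take a frame from Proposition 4 whose bipartite graph $F$ has no cycle of length at most $2k$. We may always take $k=1$. Under the additional hypothesis, we may take any $k$. Let $M$ be a channel on the frame with radius $t<(k+\frac12)L$.

Fix an output $y$. Let $w$ index the hub containing $y$, or a nearer end of the link containing $y$. A path of length at most $t$ from $y$ crosses at most $k$ whole links. If it first goes to the other end of the link containing $y$, it then crosses at most $k-1$ whole links. In both cases,
$$
M(y\mid o_u)>0\quad\Longrightarrow\quad d_F(w,u)\le k .
$$

The radius-$k$ ball around $w$ induces a tree in $F$. Indeed, since $F$ is bipartite, an edge outside its breadth-first tree would close a cycle of length at most $2k$. Charging each tree edge to its endpoint farther from $w$ gives
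$$
\sum_{uv\in E(F)}\min\{M(y\mid o_u),M(y\mid o_v)\}\le\sum_{u\in V(F)}M(y\mid o_u).
$$

Summing over $y$ yields $\sum_{uv\in E(F)}\omega(o_u,o_v)\le|V(F)|$. Some edge $uv$ therefore has $\omega(o_u,o_v)\le e^{-\beta L}$, while $d(o_u,o_v)\le(1+\theta)L$. By Proposition 2,
$$
\kappa_\varepsilon(\mathcal G)\ge\frac{2k+1}{1+\theta}
$$
for all sufficiently small $\varepsilon$. This proves both assertions in (d).

The four cases are exhaustive, so the final equivalence in Theorem 1 follows. ∎

**Corollary 1.** A proper minor-closed family has bounded density [19]. Hence $\nabla_r(\mathcal G)$ is bounded, and the upper bound in the proof of (c) gives $\kappa_\varepsilon\le2$. If the family omits a path, part (a) applies.

Suppose that it contains all paths but omits a subdivided star. It must then have subexponential doubling. Otherwise, contracting the central trees of the brooms in Proposition 3 would produce every subdivided star as a minor. Part (b) and (10) give the limit $1$.

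Finally, suppose that it contains all subdivided stars. For any $t$, take one with $K$ legs of length $t+1$. Under a channel of radius $t$, the center and some tip have overlap at most $1/K$. Letting $K\to\infty$ in (3) gives
$$
\delta\ge\tfrac12(\gamma-1)\gamma^{-\lceil(t+1)/(2H)\rceil}\qquad\text{for every }t .
$$
This matches the upper bound and gives the limit $2$. ∎
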